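\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\B}{\mathbf{B}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\bv}[1]{\boldsymbol{#1}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\sign}{sign}

\title{\bf Globally Optimal Correlation Matrices for Lasso Sign Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

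\begin{abstract}
Screening designs can be ranked by the probability that the lasso recovers the signs of all factor effects. Stallrich, Young, Weese, Smucker and Edwards analyzed this probability near the orthogonal design, within the one-parameter family of completely symmetric correlation matrices, and conjectured that their conclusions hold globally. We optimize over all correlation matrices, singular ones included. Suppose $k$ of $p$ factors have standardized effect size $\beta$, where $\beta^2\ge K\log p$ for an absolute constant $K$, and the lasso is optimally tuned. For unknown signs, we prove that the identity is the unique optimum. For known signs, the unique optimum is completely symmetric, with correlation asymptotic to $2\log(2k-1)/(k\beta^2)$. Every other matrix pays a penalty quadratic in its Frobenius distance from the optimum. When the effects are instead drawn independently, no condition on their size is needed: the orthogonal design is optimal among all designs and all estimators, for arbitrary priors. This also determines its exact worst-case efficiency for fixed $k$ and unknown signs.
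\end{abstract}

\noindent{\it Keywords:} Completely symmetric matrix; Global optimality; Orthogonal design; Screening experiments; Variable selection

\section{Introduction}

A screening design is useful to the extent that the subsequent analysis finds the active factors. When that analysis is the lasso, the probability of success is an explicit but non-concave function of the correlations between the design's columns. This paper determines which correlations maximize it.

We work with the model $\bv y=\beta_0\one+n^{-1/2}\X\bv\beta+\bv e$, where $\X$ is an $n\times p$ matrix with entries $\pm1$ and $\bv e\sim N(\bv0,\I)$. Thus $\beta_j$ is $\sqrt n$ times the usual signal-to-noise ratio, and the tuning parameter $\lambda$ is put on the same scale. The target is $\bv z=\sign(\bv\beta)$. The active set $\cA$ has size $k$, with $1\le k<p$, and the inactive set $\cI$ has size $q=p-k$. The correlation matrix of the columns of $\X$ is $\C$. We write $g$ and $G$ for the standard Normal density and distribution function, $Q=1-G$, and $\J=\one\one^T$.

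\subsection{Background and Open Problems}

Classical criteria for supersaturated designs aim at $\C=\I$ \citep{booth,jones}. \citet{weese} found by simulation that slightly positive correlations do better when effect directions are known, and \citet{singh} built criteria from consistency conditions for the Dantzig selector. For a given design, sign recovery by the lasso is governed by the irrepresentable condition and the size of the effects \citep{zhao,wainwright,tardivel}. Those results do not identify a best design.

The closest work is that of \citet{stallrich}, who made the recovery probability itself the design criterion. Guided by numerical experiments, they restricted $\C$ to the completely symmetric form $(1-c)\I+c\J$ and differentiated at $c=0$. Put $r=g(\beta-\lambda)/G(\beta-\lambda)$ and $h=\lambda g(\lambda)/\{1-2Q(\lambda)\}$. Their Theorem~2 shows that for known signs some $c>0$ improves on $c=0$ when $2\lambda>r$. Their Theorem~3 shows that for unknown signs $c=0$ is a local maximum in $c$ when
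\begin{equation}\label{eq:local}
q\binom k2^{-1}h\,\{k(1-\lambda^2)+(q-1)h\}\le r\Big\{\beta+\lambda+\lambda^2(\beta-\lambda)-\Big(\frac{\beta^2-\lambda^2}{2}+\beta\lambda\Big)r\Big\}.
\end{equation}
They conjectured that, in general, the global maximum in $c$ is at $0$ for unknown signs and at a positive value for known signs. Their framework has since been used to compare designs \citep{young} and to motivate sequential constructions \citep{han}. To our knowledge the following questions have remained open.
\begin{enumerate}
\item With unknown signs, is $\I$ optimal among all correlation matrices?
\item With known signs, is the optimal matrix completely symmetric? If so, what is its correlation, and how much does it gain over $\I$?
\item What is optimal when the effect sizes follow a prior distribution?
\end{enumerate}

\subsection{Contributions and Overview}

Theorem~\ref{thm:main} answers the first two questions for the optimally tuned lasso, for all $k$ and $p$, once $\beta^2\ge K\log p$. Up to the constant, which we do not compute, this is the signal strength that the orthogonal design needs for reliable recovery. Theorem~\ref{thm:prior} answers the third question for independent effects, at every signal strength and over all estimators. Two further results explain the hypotheses of Theorem~\ref{thm:main}. Proposition~\ref{prop:fixed} shows that without tuning the conjecture can fail even where \eqref{eq:local} holds. Theorem~\ref{thm:eff} shows that it fails for weak signals, and finds the exact worst-case loss.

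Section~\ref{sec:crit} defines the criteria. Section~\ref{sec:fixed} treats a fixed number of active factors, and Section~\ref{sec:prior} treats independent effects. Section~\ref{sec:summary} summarizes the results and what remains open. The proofs follow the references.

\section{Sign Recovery Criteria}\label{sec:crit}

The definitions in this section, apart from the margins, are those of \citet{stallrich}. Let $\bv f_j$ be the $j$th centered column of $n^{-1/2}\X$, and let $\V$ be diagonal with entries $\|\bv f_j\|^2\le1$. The lasso is fitted to the normalized columns. Put $\Z_\cA=\mathrm{Diag}(\bv z_\cA)$. If $\C_\cA$ is nonsingular, the KKT conditions show that the solution is unique with sign vector $\bv z$ on the intersection of the events
\[
S_\lambda=\{\bv u<\V_\cA^{1/2}|\bv\beta_\cA|\},\qquad I_\lambda=\{|\bv v|<\lambda\one\},
\]
where $\bv u$ and $\bv v$ are independent and
\[
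\bv u\sim N(\lambda\Z_\cA\C_\cA^{-1}\bv z_\cA,\ \Z_\cA\C_\cA^{-1}\Z_\cA),\qquad
\bv v\sim N(\lambda\C_{\cI\cA}\C_\cA^{-1}\bv z_\cA,\ \C_\cI-\C_{\cI\cA}\C_\cA^{-1}\C_{\cA\cI}).
\]
The recovery probability is $P(S_\lambda\cap I_\lambda)$. It is taken to be $0$ if $\C_\cA$ is singular.

Set $\V=\I$ and $|\bv\beta_\cA|=\beta\one$, and let $\C$ be any positive semidefinite matrix with unit diagonal. Call $(\cA,\bv z_\cA)$ a \emph{configuration}. The unknown-sign criterion $\Phi^\pm_\lambda(\C)$ averages the recovery probability over all $2^k\binom pk$ configurations. The known-sign criterion $\Phi_\lambda(\C)$ averages it over the $\binom pk$ configurations with $\bv z_\cA=\one$; other known signs reduce to this case by reversing columns. The suprema over $\lambda>0$ are $\Phi^\pm_{\max}(\C)$ and $\Phi_{\max}(\C)$. For the orthogonal design,
\begin{equation}\label{eq:orth}
\Phi_\lambda(\I)=\Phi^\pm_\lambda(\I)=G(\beta-\lambda)^k\{1-2Q(\lambda)\}^q .
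\end{equation}
The two criteria coincide when $k=1$, so for known signs we assume $k\ge2$.

Recovery fails exactly when one of the $k+2q$ \emph{violations} $u_i\ge\beta$, $v_j\ge\lambda$, $-v_j\ge\lambda$ occurs. The \emph{margin} of a violation is the number $t\in[-\infty,\infty]$ for which its probability is $Q(t)$. If $\C_\cA$ is singular, all margins are $-\infty$.

\medskip
\textbf{Remark 1} \citet{stallrich} write $I_\lambda$ with a weak inequality. The two versions differ only if some $v_j$ equals $\pm\lambda$ with probability one, which requires a singular $\C$. The lasso solution is then not unique, and counting this as a success would reward duplicated columns.

\textbf{Remark 2} Replacing $\V=\I$ by a smaller $\V$ shrinks $S_\lambda$. Our upper bounds on the criteria therefore apply to every exact design without constant columns, balanced or not.

\section{Global Optimality for a Fixed Number of Active Factors}\label{sec:fixed}

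Put
\[
b=\beta/2,\qquad N=p\beta,\qquad \eta=\sqrt{\log N}/\beta .
\]
In Lemmas~\ref{lem:rigid} and~\ref{lem:block}, Theorem~\ref{thm:main} and their proofs, limits are taken as $\beta^2/\log p\to\infty$, so that $\eta\to0$. All $O$ and $o$ terms are uniform in $p$, $k$, the matrix and $\lambda$. Inequalities are asserted once $\beta^2/\log p$ exceeds an absolute constant.

\subsection{Reduction to $k+1$ factors}

Each margin involves at most $k+1$ columns. A \emph{block} is a pair $(\B,\lambda)$, where $\B$ is a correlation matrix of order $k+1$. For an index $j$ of the block, make $j$ inactive and the other $k$ indices active with positive signs. Let $\tau_{ij}$, $t_j$ and $t_j^-$ be the margins of $u_i\ge\beta$, $v_j\ge\lambda$ and $-v_j\ge\lambda$. Let $w_{ij}$ and $\sigma_{ij}$ be the mean and standard deviation of $u_i$. For nonsingular $\B$, put $w_j=\lambda(\B^{-1}\one)_j$ and $\omega_j=\{(\B^{-1})_{jj}\}^{1/2}$.

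All margins of the block $(\I,b)$ equal $b$. Call a block \emph{admissible} if all its margins are at least $(1-\eta)b$.

\begin{lemma}\label{lem:rigid}
An admissible block is nonsingular. For $i\ne j$ it satisfies
\begin{gather*}
1\le\sigma_{ij}\le\omega_i\le1+O(\eta),\qquad B_{ij}=O(\sqrt\eta),\qquad w_j,\,w_{ij}=b\{1+O(\sqrt\eta)\},\\
1-O(\eta)\le\lambda/b\le1+O(k\sqrt\eta).
\end{gather*}
\end{lemma}

Let $\av{\cdot}$ denote the average over the indices $j$, or over the ordered pairs $i\neq j$, of a block. Define
\[
U(\B,\lambda)=k\av{Q(\tau_{ij})}+q_+\av{Q(t_j)}+q_-\av{Q(t_j^-)},
\]
with $q_+=q_-=q$ for known signs, and $q_+=q(2k-1)/k$, $q_-=q/k$ for unknown signs. Averaging $U$ over the blocks of a design gives the expected number of violations. For unknown signs this holds for any weights with sum $2q$. The unequal choice above makes the next inequality hold block by block.

\begin{lemma}\label{lem:block}
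For each of the two choices of weights there is a completely symmetric block $(\B_0,\lambda_0)$, with correlation $c_0$, margins $b+O(b^{-1}\log p)$ and value $U_0=U(\B_0,\lambda_0)\le2pQ(b)$, such that every admissible block satisfies
\[
U(\B,\lambda)\ge U_0\Big[1+\frac{b^2}{10}\Big\{\av{(B_{ij}-c_0)^2}+\frac1k\Big(\frac{\lambda_0}{\lambda}-1\Big)^2\Big\}\Big].
\]
For unknown signs $c_0=0$. For known signs $c_0=\{2+o(1)\}\log(2k-1)/(k\beta^2)$.
\end{lemma}

\subsection{Optimal $\C$ among all correlation matrices}

The usual symmetrization argument of optimal design \citep{pukelsheim} requires a concave criterion. Lemma~\ref{lem:block} confines every competitive design to a small ball on which the exact criterion is strictly concave. This gives the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $K$ such that the following hold for all $1\le k<p$ and $\beta^2\ge K\log p$. Maximization is over all $p\times p$ correlation matrices, of any rank.
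\begin{enumerate}
\item[(a)] The unique maximizer of $\Phi^\pm_{\max}$ is $\C^*=\I$.
\item[(b)] For $k\ge2$, $\Phi_{\max}$ has a unique maximizer, and it has the form $\C^*=(1-c^*)\I+c^*\J$ with $c^*>0$. As $\beta^2/\log p\to\infty$, uniformly in $k$ and $p$,
\[
c^*=\{2+o(1)\}\frac{\log(2k-1)}{k\beta^2},\qquad
\frac{1-\Phi_{\max}(\C^*)}{1-\Phi_{\max}(\I)}=\sqrt{\frac{k}{2k-1}}\,(2k-1)^{1/(4k)}+o(1).
\]
\item[(c)] Let $\Psi$ be either criterion and $\C^*$ its maximizer. Every correlation matrix $\C$ satisfies
\[
1-\Psi(\C)\ge\{1-\Psi(\C^*)\}\Big\{1+\frac{\beta^2\,\|\C-\C^*\|_F^2}{160\,p(p-1)}\Big\}.
\]
\end{enumerate}
\end{theorem}

The form of the optimum is exact at finite $\beta$; only the two formulas in (b) are asymptotic. They show that the benefit of positive correlation is limited. The ratio of failure probabilities is about $0.94$ for $k=2$ and tends to $1/\sqrt2$ for large $k$. As for the hypothesis, \eqref{eq:orth} shows that $\Phi_{\max}(\I)>1/2$ forces $G(\beta)^p>1/4$, and hence $\beta^2\ge\{2-o(1)\}\log p$ as $p\to\infty$.

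\citet{stallrich} use $\|\C-\C^*\|_F$ as a heuristic in their search algorithm. Part (c) proves that a design must be close to $\C^*$ in this distance to be nearly optimal. It also bounds the cost of supersaturation from below.

\begin{corollary}\label{cor:ssd}
If $\beta^2\ge K\log p$ and $\C$ comes from a design with $2\le n\le p$ runs, then
\[
\frac{1-\Phi^\pm_{\max}(\C)}{1-\Phi^\pm_{\max}(\I)}\ge1+\frac{\beta^2(p-n+1)}{160(n-1)(p-1)} .
\]
\end{corollary}

Theorem~\ref{thm:main} implies that $\C^*$ is also globally optimal for the fixed-$\lambda$ criterion at the best $\lambda$. This does not extend to every $\lambda$ satisfying the local condition.

\begin{proposition}\label{prop:fixed}
Fix $q\ge1$ and $\lambda>1$. For every sufficiently large $k$, and then every sufficiently large $\beta$, inequality \eqref{eq:local} holds strictly, and yet some completely symmetric $\C$ has $\Phi^\pm_\lambda(\C)>\Phi^\pm_\lambda(\I)$.
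\end{proposition}

Since $\lambda$ may be large, this happens even when $\Phi_\lambda^\pm(\I)$ is arbitrarily close to $1$.

\section{Global Optimality for Independent Effects}\label{sec:prior}

Now let $\beta_1,\dots,\beta_p$ be independent random variables with arbitrary distributions, so that both the number and the sizes of the active effects are uncertain. After centering, the data have the form
\begin{equation}\label{eq:model}
\bv y=\sum_{j=1}^p\beta_j\bv f_j+\bv e\in\mathbb R^d,\qquad\|\bv f_j\|\le1,
\end{equation}
where $\bv e\sim N(\bv0,\I_d)$ is independent of $\bv\beta$. Define
\[
m_j=\int_{\mathbb R}\max_{s\in\{-1,0,1\}}E\{g(x-\beta_j);\ \sign\beta_j=s\}\,dx .
\]
This is the largest probability of finding $\sign\beta_j$ from one $N(\beta_j,1)$ observation.

Let $\mathcal P$ be the class of positive, bounded, integrable functions $\rho$ on $\mathbb R^d$ for which $\log\rho(\bv y)+\|\bv y\|^2/2$ is convex. Shifts of such a density are no easier to detect than Normal shifts.

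\begin{lemma}\label{lem:shift}
Let $\rho\in\mathcal P$ be a probability density, $\bv f$ a unit vector, and $R$ a Borel set with $\int_R\rho=Q(a)$ for some $a\in\mathbb R$. Then
\[
\int_R\rho(\bv y-t\bv f)\,d\bv y\le Q(a-t)\qquad\text{for all }t>0 .
\]
The inequality is strict if the restriction of $\rho$ to each line parallel to $\bv f$ has a point of non-differentiability.
\end{lemma}

For mixtures of shifted standard Normal densities, the inequality follows from the Neyman--Pearson lemma. Related shift and score inequalities under curvature bounds are given by \citet{altschuler}, and our proof uses the equation of \citet{stein}. We need the whole class $\mathcal P$ because it is closed under pointwise maxima as well as mixtures. This lets us remove one factor at a time from an upper envelope of Normal densities. Integrals of such envelopes are studied in universal coding by \citet{mourtada}.

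\begin{theorem}\label{thm:prior}
In model \eqref{eq:model} with independent effects, every design and every estimator $\hat{\bv z}$ satisfy
\[
P(\hat{\bv z}=\bv z)\le\prod_{j=1}^pm_j ,
\]
and the bound is attained with orthonormal columns. If $m_j>\max_sP(\sign\beta_j=s)$ for all $j$, it is attained only with orthonormal columns.

Suppose further that the effects are identically distributed with $1/2\le P(\beta_j=0)<1$. If their distribution is symmetric, the orthogonal design attains the bound with the lasso at one fixed $\lambda>0$. If they are nonnegative, it does so with the nonnegative lasso.
\end{theorem}

For independent nonnegative effects, then, a positively correlated design cannot beat an orthogonal design whose analysis uses the sign constraint. Independence matters here. With exactly one active effect of known sign and size, and an optimal estimator, the best columns form a regular simplex \citep{mulgund}.

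A suitable three-point prior turns Theorem~\ref{thm:prior} into a sharp statement about the fixed-$k$ criterion over all signal strengths.

\begin{theorem}\label{thm:eff}
For all $1\le k<p$,
\[
\inf_{\beta>0}\ \frac{\Phi^\pm_{\max}(\I)}{\sup_{\C}\Phi^\pm_{\max}(\C)}=\binom pk\Big(\frac kp\Big)^k\Big(1-\frac kp\Big)^{p-k},
\]
and the ratio tends to this value as $\beta\to0$.
\end{theorem}

The right side is less than $1$, so some lower bound on $\beta$ is necessary in Theorem~\ref{thm:main}(a) for every $k$ and $p$.

\section{Summary}\label{sec:summary}

The optimality theory for lasso sign recovery had been local and confined to one correlation parameter. This paper adds the following.
\begin{enumerate}
\item \textbf{The global optimum for fixed $k$.} For $\beta^2\ge K\log p$, it is the identity under unknown signs and a positively correlated, completely symmetric matrix under known signs. It is unique and stable in Frobenius norm.
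\item \textbf{The global optimum for independent effects.} The orthogonal design is optimal over all designs and estimators, for all priors.
\item \textbf{The limits of orthogonality.} It can lose when $\lambda$ is not tuned or the signal is weak, and its worst-case tuned efficiency is a binomial probability.
\end{enumerate}

Several problems remain. Our proof gives no practical value of $K$, and we do not know the smallest $\beta$ at which $\I$ becomes optimal for given $k$ and $p$. We have not treated the criterion of \citet{stallrich} that integrates over $\log\lambda$. Finally, the optimal matrices have full rank, so for supersaturated designs they are benchmarks. The optimum under a rank constraint is unknown.

\section{Proofs}

We use two standard facts: $g(x)/Q(x)\ge x$, and $Q(x)\sim g(x)/x$ as $x\to\infty$. The first gives
\begin{equation}\label{eq:hazard}
Q(x')/Q(x)\le e^{-x(x'-x)}\qquad(0\le x\le x').
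\end{equation}

\subsection{Proof of Lemma~\ref{lem:rigid}}

By admissibility, every principal submatrix of order $k$ is nonsingular. Suppose $\B$ has a null vector $\bv x\neq\bv0$. Then no $x_j$ is zero, and $v_j$ is the constant $\lambda(1-\one^T\bv x/x_j)$. Admissibility requires $|v_j|<\lambda$, so $\one^T\bv x\ne0$ and $x_j/\one^T\bv x>1/2$ for every $j$. These $k+1\ge2$ ratios sum to $1$, a contradiction.

Put $r_{ij}=-(\B^{-1})_{ij}/(\omega_i\omega_j)$. By partitioned inversion, $v_j$ has mean $\lambda-w_j/\omega_j^2$ and variance $\omega_j^{-2}$. Also, the inverse of $\B$ with index $j$ deleted has entries $(\B^{-1})_{il}-(\B^{-1})_{ij}(\B^{-1})_{jl}/\omega_j^2$. Hence
\begin{gather}
t_j=\frac{w_j}{\omega_j},\qquad t_j^-=2\lambda\omega_j-t_j=t_j+2\lambda\sum_{l\ne j}r_{jl}\omega_l,\qquad \tau_{ij}=\frac{\beta-w_{ij}}{\sigma_{ij}},\label{eq:id1}\\
\sigma_{ij}=\omega_i\sqrt{1-r_{ij}^2},\qquad w_{ij}=\omega_i(t_i+r_{ij}t_j),\qquad \sum_{i\ne j}w_{ij}=\sum_lw_l-\frac{t_j^2}{\lambda}.\label{eq:id2}
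\end{gather}
The diagonal entries of an inverse correlation matrix are at least $1$, so $1\le\sigma_{ij}\le\omega_i$.

Fix $i$. We claim that $t_i+r_{ij}t_j\ge(1-\eta)b$ for some $j\ne i$. This is clear if some $r_{ij}\ge0$. If all $r_{ij}$ are negative, note that $t_j\le2\lambda\omega_j$ because $t_j^-\ge0$. Then, for any $j\neq i$,
\[
t_i+r_{ij}t_j\ge t_i+2\lambda r_{ij}\omega_j\ge t_i^-\ge(1-\eta)b .
\]
For such a $j$, the identity
\begin{equation}\label{eq:beta}
2b=\sigma_{ij}\tau_{ij}+\omega_i(t_i+r_{ij}t_j)
\end{equation}
gives $2\ge(1-\eta)(1+\omega_i)$. Thus $\omega_i\le1+O(\eta)$.

Both $r_{ij}^2$ and $B_{ij}^2$ are at most $1-\omega_i^{-2}=O(\eta)$. The first bound follows from $\sigma_{ij}\ge1$. The second holds because $\omega_i^{-2}$ is the residual variance of column $i$ given all the others. Applying \eqref{eq:beta} to the index with the largest $t_i$ now shows that every $t_i$ is $b\{1+O(\sqrt\eta)\}$. The same follows for $w_j$ and $w_{ij}$. The two bounds on $\lambda$ come from $\lambda=(t_j+t_j^-)/(2\omega_j)$ and $\lambda=w_j+\sum_{i\ne j}B_{ji}w_i$. \qed

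\subsection{Proof of Lemma~\ref{lem:block}}

\textbf{Part 1: A stationary completely symmetric block.} For $\B=(\I+\gamma\J)/(1+\gamma)$, the margins take three values $\tau,t,t^-$. Direct inversion gives
\begin{equation}\label{eq:cs}
t^-=(1+2k\gamma)t,\qquad \beta=\tau\sqrt{1+\delta}+t\sqrt{1+2\gamma-\delta},\qquad\delta=\frac{(k-1)\gamma^2}{1+k\gamma}.
\end{equation}
Use $(t,t^-)\in[(1-\eta)b,(1+\eta)b]^2$ as coordinates in place of $(\gamma,\lambda)$. On this square, $k\gamma$, $\delta$ and $d\delta/d\gamma$ are $O(\eta)$. As a function of $(t,\gamma)$, the margin $\tau$ therefore has partial derivatives $-1+o(1)$ and $-b\{1+o(1)\}$. In the coordinates $(t,t^-)$ this becomes
\begin{equation}\label{eq:grad}
\frac{\partial\tau}{\partial t}=-\frac{2k-1}{2k}\{1+o(1)\},\qquad\frac{\partial\tau}{\partial t^-}=-\frac{1}{2k}\{1+o(1)\}.
\end{equation}
On the diagonal $t=t^-$ we have $\gamma=0$ and $\tau=\beta-t$, and the $o(1)$ terms in \eqref{eq:grad} vanish. At $(b,b)$ we have $U=(k+2q)Q(b)\le2pQ(b)$. Note also that $b^{-1}\log p=o(\eta b)$.

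For unknown signs, minimize $U=kQ(\beta-t)+2qQ(t)$ along the diagonal. By \eqref{eq:hazard}, both $t$ and $\beta-t$ are at least $b-O(b^{-1}\log p)$ at the minimizer. It is therefore interior, and $kg(\tau)=2qg(t)$ there. By \eqref{eq:grad} and the choice of $q_\pm$, both partial derivatives of $U$ vanish at this point.

For known signs, minimize $U$ over the square. By \eqref{eq:hazard}, all three margins are at least $b-O(b^{-1}\log p)$ at a minimizer. Then \eqref{eq:grad} gives $\tau\le b+O(b^{-1}\log p)$. Neither coordinate is at its lower end, so both partial derivatives of $U$ are nonpositive. By \eqref{eq:grad}, $qg(t)$ and $qg(t^-)$ are then at least $g(\tau)/3$. Hence $t,t^-\le\tau+O(b^{-1}\log p)$. So the minimizer is interior, and both partial derivatives vanish.

In either case, call the point found $(\B_0,\lambda_0)$. Write $\tau_0,t_0,t_0^-,\sigma_0,\omega_0$ for its quantities, and $w_0,w_0'$ for its values of $w_j,w_{ij}$. From now on $\gamma=c_0/(1-c_0)$. The block is admissible, and $\lambda_0=b\{1+O(\eta)\}$. Stationarity and \eqref{eq:grad} give
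\begin{equation}\label{eq:alpha}
\alpha_+:=\frac{q_+t_0g(t_0)}{k\tau_0g(\tau_0)}\sim\frac{2k-1}{2k},\qquad
\alpha_-:=\frac{q_-t_0^-g(t_0^-)}{k\tau_0g(\tau_0)}\sim\frac1{2k},\qquad
U_0\sim\frac{2kg(\tau_0)}{b}.
\end{equation}
For known signs it follows that $g(t_0)/g(t_0^-)\sim2k-1$. By \eqref{eq:cs}, $2k\gamma(1+k\gamma)t_0^2=\log(2k-1)+o(1)$. This gives the stated formula for $c_0$.

\medskip
\textbf{Part 2: Expansion of the average margins.} Let $(\B,\lambda)$ be admissible. Define
\[
x_j=\frac{w_j}{w_0}-1,\quad x_{ij}=\frac{w_{ij}}{w_0'}-1,\quad e_j=\frac{\omega_j}{\omega_0}-1,\quad e_{ij}=\frac{\sigma_{ij}}{\sigma_0}-1,\quad k\nu=\frac{\lambda_0}{\lambda}-1 .
\]
By Lemma~\ref{lem:rigid}, all of $x_j,x_{ij},e_j,e_{ij},\nu$ are $O(\sqrt\eta)$, and $-1<k\nu\le O(\eta)$.

Let $\M$ be a nonsingular correlation matrix and $\bv\epsilon_i$ a coordinate vector. The vector $\bv d=\bv\epsilon_i-(1+\gamma)\M\bv\epsilon_i+\gamma\one$ has $d_i=0$ and $d_l=(1+\gamma)(c_0-M_{il})$ for $l\neq i$. By the Cauchy--Schwarz inequality and direct expansion,
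\[
\max_ld_l^2\le\bv d^T\M^{-1}\bv d=(\M^{-1})_{ii}-(1+\gamma)^2+2\gamma(\M^{-1}\one)_i+\gamma^2\one^T\M^{-1}\one .
\]
Applying this to $\B$ and to its principal submatrices of order $k$ gives
\begin{equation}\label{eq:slack}
\begin{aligned}
\omega_j^2&=(1+\gamma)^2-\lambda^{-1}\Big(2\gamma w_j+\gamma^2\sum_lw_l\Big)+\xi_j, &\quad \xi_j&\ge\max_{i\ne j}(B_{ij}-c_0)^2,\\
\sigma_{ij}^2&=(1+\gamma)^2-\lambda^{-1}\Big(2\gamma w_{ij}+\gamma^2\sum_{l\ne j}w_{lj}\Big)+\zeta_{ij}, & \zeta_{ij}&\ge0 .
\end{aligned}
\end{equation}
Here we used $\gamma\ge0$. The terms $\xi_j$ and $\zeta_{ij}$ vanish to second order at $\B_0$. They are $o(1)$ by Lemma~\ref{lem:rigid} and $k\gamma=o(1)$. Put
\[
\bar x=\av{x_j},\quad\bar x'=\av{x_{ij}},\quad\bar\xi=\av{\xi_j},\quad\bar\zeta=\av{\zeta_{ij}},\quad\Xi=\bar\xi+\bar\zeta,\quad W=\av{x_j^2}+\av{x_{ij}^2}+\nu^2 .
\]
The symbol $\cE$ denotes any term of size $O(W)+o(\Xi)$. The symbol $\cL$ denotes any linear form in $(\bar x,\bar x',\nu)$ whose coefficients are $o(1)$ and \emph{do not depend on} $(\B,\lambda)$.

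Subtracting the first line of \eqref{eq:slack} at $(\B_0,\lambda_0)$ gives
\[
\omega_j^2-\omega_0^2=\xi_j-\frac{w_0}{\lambda_0}\big\{2\gamma(x_j+k\nu+k\nu x_j)+(k+1)\gamma^2(\bar x+k\nu+k\nu\bar x)\big\}.
\]
The second line gives the same formula with $\zeta_{ij}$, $w_0'$, $x_{ij}$, $k\gamma^2$ and $k^{-1}\sum_{l\ne j}x_{lj}$ in place of $\xi_j$, $w_0$, $x_j$, $(k+1)\gamma^2$ and $\bar x$. Since $k\gamma=o(1)$, taking square roots and averaging yields
\begin{equation}\label{eq:e}
\av{e_j}=\tfrac12\bar\xi+\cL+\cE,\qquad\av{e_{ij}}=\tfrac12\bar\zeta+\cL+\cE,\qquad\av{e_j^2}+\av{e_{ij}^2}=o(W+\Xi).
\end{equation}

Let $R_{ij}=\tau_{ij}/\tau_0-1$, $R_j=t_j/t_0-1$ and $R_j^-=t_j^-/t_0^--1$. The constants $\theta_1=w_0'/(\beta-w_0')$ and $\theta_2=t_0/t_0^-$ are $1+o(1)$. By \eqref{eq:id1},
\begin{equation}\label{eq:R}
R_{ij}=-\frac{\theta_1x_{ij}+e_{ij}}{1+e_{ij}},\qquad R_j=\frac{x_j-e_j}{1+e_j},\qquad R_j^-=(1+\theta_2)\frac{e_j-k\nu}{1+k\nu}-\theta_2R_j .
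\end{equation}
Hence $\av{R_{ij}}=-\bar x'-\bar\zeta/2+\cL+\cE$ and $\av{R_j}=\bar x-\bar\xi/2+\cL+\cE$.

Average the last identity of \eqref{eq:id2} over $j$, subtract its value at $(\B_0,\lambda_0)$, and divide by $kw_0'$. The result is
\[
\bar x'=\frac{(k+1)w_0}{kw_0'}\,\bar x-\frac{t_0^2}{\lambda_0w_0'}\Big\{\nu+\Big(\frac1k+\nu\Big)\av{2R_j+R_j^2}\Big\}
=\Big(1-\frac1k\Big)\bar x-\nu+\frac{\bar\xi}{k}+\cL+\cE .
\]
Solving this for $\bar x'$, we may take every $\cL$ to be a form in $(\bar x,\nu)$ alone. With \eqref{eq:alpha} we obtain, for one such form $\cL_1$,
\begin{equation}\label{eq:two}
\av{R_{ij}}+\alpha_+\av{R_j}=\frac{\bar x}{2k}+\nu-\frac{3\bar\xi}{4k}-\frac\Xi2+\cL_1+\cE .
\end{equation}
If $|k\nu|\le\eta^{1/4}$, then \eqref{eq:e} and \eqref{eq:R} also give
\begin{equation}\label{eq:third}
\alpha_-\av{R_j^-}=-\frac{\bar x}{2k}-\nu+\frac{3\bar\xi}{4k}+\cL_2+\cE+O(k\nu^2).
\end{equation}
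The coefficient of $\bar x$ in $\cL_2$ is $o(1/k)$, because $\alpha_-\sim1/(2k)$.

We claim that $\cL_1=-\cL_2$ exactly. Fix $p,k,\beta$ and let $(\B,\lambda)$ tend to $(\B_0,\lambda_0)$ through completely symmetric blocks, which are eventually admissible. With correlation $c$ we have $w_j=\lambda/(1+kc)$, so $(\bar x,\nu)$ are smooth local coordinates on this family. In these coordinates $W$ and $\Xi$ are of second order. The sum of the left sides of \eqref{eq:two} and \eqref{eq:third} has differential $-dU/\{k\tau_0g(\tau_0)\}=0$ at $(\B_0,\lambda_0)$. So the linear form $\cL_1+\cL_2$ is of second order, and hence is zero.

\medskip
\textbf{Part 3: The curvature of $Q$ absorbs the errors.} For $|x|\le t$, the quantity $1-g(t+x)/g(t)$ has the sign of $x$ and absolute value at least $\frac12\min(1,t|x|)$. Integrating from $0$ to $tR$, where $|R|\le1$, gives
\[
Q(t+tR)-Q(t)\ge tg(t)\big\{-R+\tfrac14\min(|R|,t^2R^2)\big\}.
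\]
For $t\sim b$ and $R=O(\eta^{1/4})$, the right side is at least $tg(t)(-R+MR^2)$ for some $M\to\infty$. Put
\[
\Delta=\frac{U(\B,\lambda)-U_0}{k\tau_0g(\tau_0)},\qquad Y=\av{R_{ij}^2}+\av{R_j^2},\qquad Y^-=\frac1k\av{(R_j^-)^2}.
\]
Solving \eqref{eq:R} for $x_j$ and $x_{ij}$ and using \eqref{eq:e} shows that
\begin{equation}\label{eq:W}
W=O(Y+\nu^2)+o(\Xi).
\end{equation}

First suppose $|k\nu|\le\eta^{1/4}$. By \eqref{eq:R}, $R_j^-=O(\eta^{1/4})$ and $k\nu=O(|R_j^-|+|R_j|+|e_j|)$. Together with \eqref{eq:e} and \eqref{eq:W}, this gives $W+k\nu^2=O(Y+Y^-)+o(\Xi)$. Adding \eqref{eq:two} and \eqref{eq:third}, we conclude that
\[
\Delta\ge\{\tfrac12-o(1)\}\Xi-O(W+k\nu^2)+\tfrac M3(Y+Y^-)\ge\tfrac14(\Xi+k\nu^2).
\]

Otherwise $-1<k\nu<-\eta^{1/4}$. Here we use only $Q(t_j^-)\ge0$, so the third term of $U$ contributes at least $-\alpha_-/(t_0^-)^2$ to $\Delta$. This quantity is $o(|\nu|)$, since $\eta\ge1/\beta$. The quantities $\bar x/k=O(\sqrt\eta/k)$, $\cL_1=-\cL_2$ and $\nu^2$ are also $o(|\nu|)$. By \eqref{eq:two} and \eqref{eq:W},
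\[
\Delta\ge\{1-o(1)\}|\nu|+\{\tfrac12-o(1)\}\Xi-O(Y)+\tfrac M3Y\ge\tfrac14(\Xi+k\nu^2),
\]
where the last step uses $|k\nu|<1$.

Finally, $k\tau_0g(\tau_0)\sim b^2U_0/2$ by \eqref{eq:alpha}, and $\Xi\ge\av{(B_{ij}-c_0)^2}$ by \eqref{eq:slack}. The lemma follows. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We treat both criteria together. Let $F(\C,\lambda)$ be $1-\Phi^\pm_\lambda(\C)$ or $1-\Phi_\lambda(\C)$. Put $\C_0=(1-c_0)\I+c_0\J$, of order $p$, and
\[
D(\C,\lambda)=b^2\Big\{\frac{\|\C-\C_0\|_F^2}{p(p-1)}+\frac1k\Big(\frac{\lambda_0}{\lambda}-1\Big)^2\Big\}.
\]
Call a quantity \emph{negligible} if it is $O(N^{-m})$ for every fixed $m$. We have $N=e^{o(b^2)}$, and $U_0=e^{-b^2/2+o(b^2)}$ by Lemma~\ref{lem:block}.

Draw a uniformly random set $\mathcal T$ of $k+1$ factors. Give them positive signs in the known case and independent uniform signs in the unknown case. This defines a random block with $\B=\Z_{\mathcal T}\C_{\mathcal T}\Z_{\mathcal T}$. Deleting a uniformly chosen $j\in\mathcal T$ leaves a uniform configuration, which we call a \emph{face} of the block. Given the face, $j$ is uniform on $\cI$. The face has active margins $\tau_{ij}$, and its two margins for factor $j$ are $t_j$ and $t_j^-$. Reversing the sign of $j$ exchanges these two and leaves the face unchanged.

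Let $\Sigma$ be the sum of $Q$ over all $k+2q$ margins of the face. For any function $\chi$ of the face, it follows that
\begin{equation}\label{eq:count}
E(\chi\Sigma)=E\Big[\chi\Big\{\sum_{i\ne j}Q(\tau_{ij})+q_+Q(t_j)+q_-Q(t_j^-)\Big\}\Big].
\end{equation}
In particular, the union bound gives $F\le\bar U:=E\,U(\B,\lambda)$, and so $F(\C_0,\lambda_0)\le U_0$.

\medskip
\textbf{Part 1: Localization.} Suppose $F(\C,\lambda)\le N^2U_0$. A configuration with a margin below $(1-\eta)b$ fails with probability at least $Q((1-\eta)b)$. By \eqref{eq:hazard}, the fraction of such configurations is at most $2pN^2e^{-\eta(1-\eta)b^2}$. This is negligible, because $\eta b^2=(\log N)/(4\eta)$. A block has $k+1$ faces, so the fraction of inadmissible blocks is negligible. Any given pair of factors lies in $\mathcal T$ with probability at least $p^{-2}$, and hence lies in some admissible block. By Lemma~\ref{lem:rigid}, every off-diagonal entry of $\C$ is $o(1)$, and $|\lambda_0/\lambda-1|\le1$.

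Call a configuration \emph{regular} if all of the at most $2q$ blocks having it as a face are admissible. Let $\mathcal G$ be the event that every face of the random block is regular. The block is admissible on $\mathcal G$, and two union bounds show that $P(\mathcal G^c)$ is negligible.

In a regular configuration, every $u_i$ and $v_j$ has variance $1+o(1)$ by Lemma~\ref{lem:rigid}. The conditional variance of $u_i$ given the other entries of $\bv u$ is $1$, so correlations within $\bv u$ are $o(1)$. For $j\ne l$,
\[
|\mathrm{Cov}(v_j,v_l)|\le|C_{jl}|+\sqrt{(1-\mathrm{Var}\,v_j)(1-\mathrm{Var}\,v_l)}=o(1).
\]
The vectors $\bv u$ and $\bv v$ are independent, and the two violations for one $v_j$ are disjoint. By considering the sum of the two standardized variables, any two violations therefore occur together with probability at most $Q\big(2(1-\eta)b/\sqrt{2+o(1)}\big)$. Summing over at most $2p^2$ pairs gives
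\begin{equation}\label{eq:pairs}
\sum_{\text{pairs}}P(\text{both violations occur})\le e^{-b^2+o(b^2)},
\end{equation}
which is $U_0$ times a negligible factor.

Apply Bonferroni's inequality to each regular configuration, and use \eqref{eq:count} with $\chi$ the indicator of regularity. This gives $F\ge E\{U(\B,\lambda);\mathcal G\}-e^{-b^2+o(b^2)}$. In both sign cases $E\av{(B_{ij}-c_0)^2}=\|\C-\C_0\|_F^2/\{p(p-1)\}$. Lemma~\ref{lem:block} now yields, for a negligible $\varepsilon$,
\begin{equation}\label{eq:loc}
F(\C,\lambda)\ge U_0\{1+D(\C,\lambda)/10-\varepsilon\}\qquad\text{whenever }F(\C,\lambda)\le N^2U_0 .
\end{equation}

\textbf{Part 2: Convexity near $(\C_0,\lambda_0)$.} Use the entries $C_{ij}$, $i<j$, and $\lambda$ as Euclidean coordinates. Let $\mathcal B$ be the closed ball of radius $N^{-L}$ about $(\C_0,\lambda_0)$, where $L\ge1$ is an absolute constant to be chosen. The exponents written $O(1)$ below do not depend on $L$.

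On $\mathcal B$ the eigenvalues of $\C$ lie in $[1/2,p]$, as do those of its principal submatrices and Schur complements, and $\lambda\sim b$. Hence the derivatives of every margin up to order three are bounded by $N^{O(1)}$. For large $L$, the margins vary by at most $1/N$ on $\mathcal B$. All blocks are then admissible, and the third derivatives of $\bar U$ are bounded by $N^{O(1)}U_0$.

By Lemma~\ref{lem:block}, $\bar U\ge U_0(1+D/10)$ on $\mathcal B$, with equality at the center. Let $\mathbf H$ be the Hessian of $D$ at the center. It is diagonal, with entries $4b^2/\{p(p-1)\}$ and $2b^2/(k\lambda_0^2)$, all at least $N^{-2}$. Then $\nabla^2\bar U\succeq U_0\mathbf H/10$ at the center. By the bound on third derivatives, we can fix $L$ so that $\nabla^2\bar U\succeq U_0\mathbf H/15$ throughout $\mathcal B$.

The difference $\bar U-F$ is the average over configurations of $E(\mathcal N-1)_+$, where $\mathcal N\le p$ counts the violations. This count is a fixed function of the Normal vector $(\bv u,\bv v/\lambda)$. On $\mathcal B$, the mean, covariance and inverse covariance of that vector, and their first two derivatives, are bounded by $N^{O(1)}$. Differentiating its density shows that a second derivative of $E(\mathcal N-1)_+$ in a unit direction equals $E\{(\mathcal N-1)_+\Pi\}$. Here $\Pi$ is a polynomial of degree at most four in the vector, with $E\Pi^4\le N^{O(1)}$. Inequality \eqref{eq:pairs} holds for every configuration on $\mathcal B$, so H\"older's inequality bounds this derivative by
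\[
N^{O(1)}P(\mathcal N\ge2)^{3/4}\le e^{-3b^2/4+o(b^2)} .
\]
This is $U_0$ times a negligible factor. Therefore
\begin{equation}\label{eq:hess}
\nabla^2F\succeq U_0\mathbf H/20\qquad\text{on }\mathcal B .
\end{equation}

\textbf{Part 3: Uniqueness, symmetry and stability.} Outside $\mathcal B$ we have $D\ge N^{-2L-O(1)}$. By \eqref{eq:loc}, each point outside $\mathcal B$ satisfies
\begin{equation}\label{eq:out}
F>N^2U_0\qquad\text{or}\qquad F\ge U_0(1+D/20).
\end{equation}
Since $F(\C_0,\lambda_0)\le U_0$, relations \eqref{eq:hess} and \eqref{eq:out} show that $F$ has a unique global minimizer $(\C^*,\lambda^*)$. By \eqref{eq:loc}, $D(\C^*,\lambda^*)$ is negligible, so the minimizer is interior to $\mathcal B$. Its value $F^*$ satisfies $(1-\varepsilon)U_0\le F^*\le U_0$.

The function $F$ is invariant under permutations of the factors, so uniqueness makes $\C^*$ completely symmetric. For unknown signs, $F$ is also invariant under reversing a column, which forces $\C^*=\I$. For known signs, $c^*-c_0$ is negligible while $c_0\ge N^{-2}$, so $c^*\sim c_0$ and $c^*>0$.

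Put $D^*=b^2\|\C-\C^*\|_F^2/\{p(p-1)\}$. On $\mathcal B$, Taylor's theorem and \eqref{eq:hess} give $F\ge F^*+U_0D^*/20$. Outside $\mathcal B$, the triangle inequality gives $D^*\le2D$. Also $1+D^*/40\le N^2$, since $D^*\le\beta^2$. With \eqref{eq:out}, we get $F\ge F^*(1+D^*/40)$ everywhere. Taking the infimum over $\lambda$ proves (c), and with it the uniqueness claims in (a) and (b).

\medskip
\textbf{Part 4: The ratio in (b).} By \eqref{eq:orth} and (a), the ratio is asymptotic to the known-sign $U_0$ divided by the unknown-sign $U_0$. In both cases \eqref{eq:alpha} gives
\[
U_0^2\sim\frac{8k^2q_+}{(2k-1)b^2}\,g(\tau_0)g(t_0)
=\frac{4k^2q_+}{\pi(2k-1)b^2}\exp\Big\{-\frac{(t_0+\tau_0)^2+(t_0-\tau_0)^2}{4}\Big\}.
\]
From \eqref{eq:cs}, $t_0+\tau_0=2b-\{1+o(1)\}b\gamma$. So $(t_0+\tau_0)^2/4$ equals $b^2$ for unknown signs and $b^2-\log(2k-1)/(2k)+o(1)$ for known signs. From \eqref{eq:alpha}, $(t_0^2-\tau_0^2)/2=\log(q/k)+O(1)$. Hence $(t_0-\tau_0)^2=b^{-2}\log^2(q/k)+o(1)$ in both cases. The two values of $q_+$ have ratio $k/(2k-1)$. The squared ratio of the two values of $U_0$ is therefore asymptotic to $k(2k-1)^{1/(2k)-1}$. \qed

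\subsection{Proof of Corollary~\ref{cor:ssd}}

The matrix $\C$ has trace $p$ and rank at most $n-1$. As in \citet{welch}, the Cauchy--Schwarz inequality for its eigenvalues gives $\|\C-\I\|_F^2\ge p^2/(n-1)-p$. Apply Theorem~\ref{thm:main}(c). \qed

\subsection{Proof of Proposition~\ref{prop:fixed}}

Take $k$ so large that the left side of \eqref{eq:local} is negative and $1-2^{1-k}>\{1-2Q(\lambda)\}^q$. The right side of \eqref{eq:local} tends to $0$ as $\beta\to\infty$, so the inequality is strict for large $\beta$.

For $\C=(1-c)\I+c\J$, each $v_j$ has mean $\lambda c\,\one^T\bv z_\cA/\{1+(k-1)c\}$ and variance at most $1-c^2$. As $c\uparrow1$, it follows that $P(I_\lambda)\to1$ unless all active signs agree. Fix $c<1$ for which the average of $P(I_\lambda)$ exceeds $\{1-2Q(\lambda)\}^q$. As $\beta\to\infty$, $P(S_\lambda)\to1$ for every configuration. Comparison with \eqref{eq:orth} gives the result. \qed

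\subsection{Proof of Lemma~\ref{lem:shift}}

Let $s$ be the right derivative of $-\log\rho$ in the direction $\bv f$. For $\alpha\in\mathbb R$, put $\kappa=g(\alpha)-\alpha Q(\alpha)=E(Z-\alpha)_+$, where $Z\sim N(0,1)$. We first show that
\begin{equation}\label{eq:score}
\int(s-\alpha)_+\,\rho\le\kappa .
\end{equation}
Both $\kappa$ and $\alpha+\kappa=E\max(Z,\alpha)$ are positive. Define
\[
h(x)=\kappa\,\frac{G(x)}{g(x)}\quad(x\le\alpha),\qquad h(x)=1-(\alpha+\kappa)\frac{Q(x)}{g(x)}\quad(x\ge\alpha).
\]
This function is continuously differentiable and strictly increasing, takes values in $(0,1)$, and solves $xh(x)-h'(x)=(x-\alpha)_+-\kappa$.

Restrict $\rho$ to a line parallel to $\bv f$ on which it is integrable, with arc length $x$. Since $\rho\in\mathcal P$, the function $x-s(x)$ is nondecreasing. Thus $h(s)$ has locally bounded variation, and $d\{h(s)\}\le h'(s)\,dx$ as measures. Because $d\rho=-s\rho\,dx$,
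\[
\{(s-\alpha)_+-\kappa\}\rho\,dx=\{sh(s)-h'(s)\}\rho\,dx\le-d\{\rho\,h(s)\}.
\]
The integral of the left side over $(x_1,x_2]$ is therefore at most $\rho(x_1)$. Let $x_2\to\infty$, and let $x_1\to-\infty$ along a sequence with $\rho(x_1)\to0$. Integrating over the lines gives \eqref{eq:score}. A point $x_0$ of non-differentiability is a downward jump of $s$. It improves the bound on its line by $\rho(x_0)\{h(s(x_0-))-h(s(x_0))\}>0$. So \eqref{eq:score} is strict if every line has such a point.

Applying \eqref{eq:score} to $\pm\bv f$ shows that $s\rho$ is integrable. Hence $H(t)=\int_R\rho(\bv y-t\bv f)\,d\bv y$ is continuously differentiable, with
\[
H'(t)=\int_R(s\rho)(\bv y-t\bv f)\,d\bv y\le g(\alpha)-\alpha Q(\alpha)+\alpha H(t)\qquad\text{for every }\alpha .
\]
Since $\rho$ is positive, $0<H(t)<1$. Choosing $\alpha=Q^{-1}(H(t))$ gives $\frac{d}{dt}Q^{-1}(H(t))\ge-1$, strictly when \eqref{eq:score} is strict. Integrating from $0$ to $t$ proves the lemma. \qed

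\subsection{Proof of Theorem~\ref{thm:prior}}

\textbf{Part 1: The bound.} For $\rho\in\mathcal P$, define
\[
(T_j\rho)(\bv y)=\max_sE\{\rho(\bv y-\beta_j\bv f_j);\ \sign\beta_j=s\},
\]
where the maximum is over the signs of positive probability. Translates of $\rho$ belong to $\mathcal P$. Mixtures of log-convex functions are log-convex by H\"older's inequality, and so are maxima. Hence $T_j\rho\in\mathcal P$. Let $\varphi\in\mathcal P$ be the $N(\bv0,\I_d)$ density. By independence, for any estimator,
\[
P(\hat{\bv z}=\bv z)\le\int\max_{\bv s}E\Big\{\varphi\Big(\bv y-\sum_j\beta_j\bv f_j\Big);\ \sign\bv\beta=\bv s\Big\}d\bv y\le\int T_p\cdots T_1\varphi .
\]
It suffices to prove that
\begin{equation}\label{eq:step}
\int T_j\rho\le m_j\int\rho\qquad(\rho\in\mathcal P).
\end{equation}

Normalize $\rho$ to be a density. Partition $\mathbb R^d$ into sets $R_{-1},R_0,R_1$ according to the sign that attains the maximum in $T_j\rho$. Then
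\[
\int T_j\rho=\sum_sE\Big\{\int_{R_s}\rho(\bv y-\beta_j\bv f_j)\,d\bv y;\ \sign\beta_j=s\Big\}.
\]
Write $\int_{R_{\pm1}}\rho=Q(a_\pm)$ with $a_\pm\in[-\infty,\infty]$. The sets are disjoint, so $-a_-\le a_+$. For $s=0$ the inner integral equals $1-Q(a_+)-Q(a_-)$. For $s=\pm1$, Lemma~\ref{lem:shift} bounds it by
\[
Q(a_\pm-|\beta_j|\,\|\bv f_j\|)\le Q(a_\pm-|\beta_j|),
\]
and this bound is trivial if $a_\pm$ is infinite or $\bv f_j=\bv0$. So $\int T_j\rho$ is at most the success probability of the rule that classifies one $N(\beta_j,1)$ observation using the cut points $-a_-$ and $a_+$. That probability is at most $m_j$, which proves \eqref{eq:step}.

\medskip
\textbf{Part 2: Attainment.} With orthonormal columns, the pairs $(\beta_j,\bv f_j^T\bv y)$ are independent and $\bv f_j^T\bv y\sim N(\beta_j,1)$ given $\beta_j$. The one-dimensional Bayes rules together attain $\prod_jm_j$. The rule for factor $j$ chooses the $s$ that maximizes
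\[
\ell_s(x)=E\{e^{\beta_jx-\beta_j^2/2};\ \sign\beta_j=s\}.
\]
For each sign of positive probability, $\ell_s$ is smooth and $\ell_s'$ has sign $s$. In the two special cases of the theorem, $\ell_1(0)<\ell_0$ and $\ell_1(x)\to\infty$ as $x\to\infty$. So $\ell_1(\lambda)=\ell_0$ for exactly one $\lambda>0$. The rule is $\sign(x)1\{|x|>\lambda\}$ in the symmetric case and $1\{x>\lambda\}$ in the nonnegative case. These are the signs of the lasso and the nonnegative lasso under an orthogonal design.

\medskip
\textbf{Part 3: Uniqueness.} Assume $m_j>\max_sP(\sign\beta_j=s)$ for all $j$. If one of the sets $R_s$ has full measure, then \eqref{eq:step} is strict. Otherwise $a_+$ or $a_-$ is finite, for a sign of positive probability. In that case \eqref{eq:step} is strict whenever $\|\bv f_j\|<1$ or Lemma~\ref{lem:shift} is strict. Equality in the theorem therefore requires unit columns.

Suppose two columns are not orthogonal, and relabel them as $\bv f_1$ and $\bv f_2$. We have $T_1\varphi(\bv y)=\varphi(\bv y)\max_s\ell_s(\bv f_1^T\bv y)$. No single $\ell_s$ is maximal everywhere, since that would give $m_1=P(\sign\beta_1=s)$. So two of them attain the maximum at some $x_0$, and their derivatives there differ. Every line parallel to $\bv f_2$ crosses the hyperplane $\bv f_1^T\bv y=x_0$, and $T_1\varphi$ is not differentiable along the line at that point. Hence \eqref{eq:step} is strict for $j=2$ and $\rho=T_1\varphi$. \qed

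\subsection{Proof of Theorem~\ref{thm:eff}}

\textbf{Part 1: The lower bound.} Fix $\beta>0$. For $\lambda>0$, define $\theta\in(0,1)$ by $\theta g(\lambda-\beta)/2=(1-\theta)g(\lambda)$. Let the effects independently take the values $-\beta,0,\beta$ with probabilities $\theta/2,1-\theta,\theta/2$. The one-dimensional Bayes rule has cut points $\pm\lambda$, so each $m_j$ equals
\[
m=\theta G(\beta-\lambda)+(1-\theta)\{1-2Q(\lambda)\}.
\]
The ratio $\theta G(\beta-\lambda)/m$ is continuous in $\lambda$, with limit $1$ at $0$ and limit $0$ at $\infty$. Choose $\lambda$ so that it equals $k/p$. By \eqref{eq:orth},
\[
\theta^k(1-\theta)^q\,\Phi^\pm_\lambda(\I)=m^p(k/p)^k(q/p)^q .
\]
Any correlation matrix $\C$ is the Gram matrix of unit vectors. Apply Theorem~\ref{thm:prior} to these vectors and the lasso with any tuning parameter, keeping only the outcomes with exactly $k$ active factors. This gives
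\[
\binom pk\theta^k(1-\theta)^q\,\Phi^\pm_{\max}(\C)\le m^p .
\]
Dividing the two displays proves the lower bound.

\medskip
\textbf{Part 2: Sharpness.} As $\beta\to0$, expression \eqref{eq:orth} converges uniformly in $\lambda$ to $Q(\lambda)^k\{1-2Q(\lambda)\}^q$. The maximum of this limit is $2^{-k}(k/p)^k(q/p)^q$. It therefore suffices to show that $\sup_\C\Phi^\pm_{\max}(\C)\ge2^{-k}\binom pk^{-1}$ for all $\beta>0$. The events $S_\lambda$ increase with $\beta$, so we may evaluate them at $\beta=0$, where the response is pure noise.

For $k=1$, take $\C=(1-c)\I+c\J$ and a positive active sign. Then $\bv v\sim N(\lambda c\one,(1-c)(\I+c\J))$. As $c\uparrow1$, $P(I_\lambda)$ tends to the probability that an $N(\bv0,\I+\J)$ vector of length $p-1$ is negative. This is $1/p$, the chance that a given one of $p$ independent standard Normal variables is the largest. Also $P(S_\lambda)=Q(\lambda)\to1/2$ as $\lambda\to0$. This gives the required value $1/(2p)$.

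For $k\ge2$, choose unit vectors $\bv f_1,\dots,\bv f_p\in\mathbb R^k$ such that any $k$ of them are linearly independent and no entry of any vector $\C_{\cI\cA}\C_\cA^{-1}\bv z_\cA$ equals $\pm1$. Independent uniform unit vectors have these properties almost surely. Almost every response $\bv y$ lies outside the span of every $k-1$ columns. The lasso residual has inner product at most $\lambda$ in absolute value with each column, so it tends to $\bv0$ with $\lambda$. For small $\lambda$, every solution therefore has at least $k$ nonzero entries.

Let $(\cA,\bv z_\cA)$ record $k$ of these entries and their signs. The columns in $\cA$ span $\mathbb R^k$, so the inner products of the residual with the other columns form the vector $\lambda\C_{\cI\cA}\C_\cA^{-1}\bv z_\cA$. By the KKT conditions and our choice of columns, its entries lie strictly between $-\lambda$ and $\lambda$. The other coefficients thus vanish, and $S_\lambda\cap I_\lambda$ occurs for this configuration. So the union of the $2^k\binom pk$ recovery events has probability tending to $1$ as $\lambda\to0$, which gives the required bound. \qed

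\end{document}
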